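\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\sX}{\mathcal X}
\newcommand{\sR}{\mathcal R}
\newcommand{\sF}{\mathcal F}
\newcommand{\sG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}

\title{A short proof of the equivalence of Dynkin games\\ under common and independent Poisson constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Dynkin game with a Poisson constraint, the opportunities to stop come either from one shared Poisson clock or from two independent clocks. Hobson, Liang and Wang proved that the solution of the first game also solves the second exactly when its two stopping sets are disjoint. We derive both halves of their theorem from a single identity between the payoffs of the two games, with no additional growth or transversality condition. The identity also gives the exact difference between the expected payoffs when the sets overlap. For the passage from independent clocks to a shared clock, we prove sufficiency by a pathwise argument which does not use the Markov property, and we correct one of the conditions stated to be equivalent.
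\end{abstract}

\noindent\textbf{Key words.} Dynkin game, Poisson constraint, saddle point, coupling.

\noindent\textbf{AMS subject classifications.} 60G40, 91A05, 60G55.

\section{Introduction}

In a zero-sum Dynkin game a \textsc{sup} player picks a stopping time $\tau$, an \textsc{inf} player picks a stopping time $\sigma$, and the second pays the first $L_\tau$ if $\tau\le\sigma$ and $U_\sigma$ if $\sigma<\tau$. Such games go back to Dynkin \cite{Dynkin}, Neveu \cite{Neveu} and Bismut \cite{Bismut}. For the Markovian theory see Ekstr\"om and Peskir \cite{EP}.

Dupuis and Wang \cite{DW} introduced stopping problems in which one may act only when a Poisson clock rings. In a game, the players may share a clock (the common constraint), as in Liang and Sun \cite{LS1}. Alternatively they may have one each (the independent constraint), as in Liang and Sun \cite{LS2}, Lempa and Saarinen \cite{LeSa} and Gapeev \cite{Gapeev}.

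Hobson, Liang and Wang \cite{HLW} compared the two models when $L_t=e^{-rt}l(X_t)$ and $U_t=e^{-rt}u(X_t)$ for a diffusion $X$, with no ordering between $l$ and $u$. Their main result \cite[Theorem 3.14]{HLW} starts from a solution of the common game, with value $v$ and stopping sets $A$ and $B$. It says that the same triple solves the independent game if and only if $A\cap B=\emptyset$, or equivalently $v\wedge l\le u$. The theorem imposes no growth condition on the payoffs, so a routine verification argument for the Bellman equation does not give it in full.

Our proof runs as follows. From the two independent clocks, build a common clock which follows the \textsc{sup} player's clock while $X\in A$ and the \textsc{inf} player's clock at all other times. Let the independent game be played with arbitrary strategies. At the instant it ends, start the optimal strategies of the common game. Either they stop at once and make the same payment, or they carry on and are worth $v$. This is the identity in Proposition~\ref{prop:identity}. Both saddle point inequalities, and the necessity of disjointness, follow by reading off signs in it.

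The raw ingredients are in \cite{HLW}, which contains the only other proof we know. Clocks are recombined according to the position of $X$ in the proofs of Lemma 3.7 and Proposition 3.24 there, and a stopping time is postponed to the next signal in $A$ in the proof of Proposition 3.11. That paper first transfers the candidate payoff and the condition at infinity to the independent game. For each player it then reduces to a restricted class of strategies and applies an equality in law on that class. Necessity is a separate argument, using a third game with a modified payoff. What is new here is to postpone both strategies together, onto the recombined clock. The Markov property is then applied once, in the game which is already solved, and the resulting identity does not require $A$ and $B$ to be disjoint. The transfer, the restricted classes and the third game all become unnecessary.

Section~\ref{sec:setup} fixes the model. Section~\ref{ssec:ctoi} proves the main theorem, and Sections~\ref{ssec:itoc} and \ref{ssec:nec} treat its two companions in \cite{HLW}. One implication in the first companion, \cite[Theorem 3.21]{HLW}, does not hold as stated. We prove a corrected version, and give a counterexample to the original in Section~\ref{sec:example}. The appendices deal with general payoffs at infinity and with larger filtrations. No result of \cite{HLW} is used.

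\section{Setup}\label{sec:setup}

Let $(\Omega_0,\sG_\infty,\mathbb G=(\sG_t)_{t\ge0})$ carry a regular diffusion $X$ with infinite lifetime on an open interval $\sX$, which is strong Markov for $\mathbb G$ and starts from $x$ under $\Prob^x$. Let $r>0$, let $l,u:\sX\to[0,\infty)$ be Borel, and put $L_t=e^{-rt}l(X_t)$ and $U_t=e^{-rt}u(X_t)$. If nobody stops, the payment is a $\sG_\infty$-measurable random variable $M_\infty$, which may depend on $x$. The \textsc{sup} player has priority in a tie, so the payoff and its expectation are
\[
R(\tau,\sigma)=L_\tau\1_{\{\tau\le\sigma,\ \tau<\infty\}}+U_\sigma\1_{\{\sigma<\tau\}}+M_\infty\1_{\{\tau=\sigma=\infty\}},
\qquad J^x(\tau,\sigma)=\E^x[R(\tau,\sigma)].
\]
The expectations must exist for the games to be defined, but they may be infinite.

A \emph{clock} is a Poisson process of rate $\lambda>0$ which is independent of $\sG_\infty$, regarded as a random subset of $(0,\infty)$. We work on the product of $\Omega_0$ with the canonical spaces of two independent clocks $N^M$ and $N^m$. These have almost surely no point in common. The filtration $\mathbb F=(\sF_t)_{t\ge0}$ is the usual augmentation of the one generated by $\mathbb G$, $N^M$ and $N^m$. The triple $(X,N^M,N^m)$ is strong Markov. We write $\theta_s$ for its shift, which retains only the points strictly after $s$.

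For an adapted clock $N$, let $\sR(N)$ be the set of $\mathbb F$-stopping times with values in $N\cup\{\infty\}$. For a Borel set $D\subseteq\sX$ let
\[
\eta^N_D=\inf\{t\in N:X_t\in D\},\qquad \inf\emptyset=\infty .
\]
Under the \emph{independent constraint}, $\tau\in\sR(N^M)$ and $\sigma\in\sR(N^m)$. Under the \emph{common constraint}, $\tau,\sigma\in\sR(N^C)$, where we take $N^C=N^M=\{T_1<T_2<\cdots\}$. We abbreviate the corresponding hitting times to $\eta^M_D$, $\eta^m_D$ and $\eta^C_D$. Nothing changes if the idle clock is hidden from the players of the common game, or if further non-anticipating information is supplied; see Appendix~\ref{app:filtration}.

In either game, an admissible pair $(\tau^*,\sigma^*)$ is a saddle point with value $v(x)$ if
\[
J^x(\tau,\sigma^*)\le v(x)\le J^x(\tau^*,\sigma)\qquad\text{for all admissible }\tau,\sigma .
\]
We say that $(v,A,B)$ \emph{solves} the game if $v:\sX\to\mathbb R$ is Borel and, for every $x$, the hitting times of $A$ and $B$ on the respective players' clocks form a saddle point with value $v(x)$.

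We use two standard facts, in which $|I|$ denotes Lebesgue measure.
\begin{itemize}
\item[(F1)] The number of points of a clock in a Borel set $I$ is Poisson with mean $\lambda|I|$, and is a.s.\ infinite if $|I|=\infty$. Restrictions to disjoint sets are independent \cite[Chapter 2]{Kingman}. Conditionally on $\sG_\infty$, this applies to sets $I$ determined by $X$.
\item[(F2)] From any starting point, $X$ has positive probability of spending positive time in a given nonempty open set. This holds because $X$ is regular and has continuous paths.
\end{itemize}

\section{Equivalence of the two constrained games}

\subsection{From the common to the independent constraint}\label{ssec:ctoi}

The following two assumptions are in force in this subsection.

\begin{assumption}\label{ass:common}
The common game is solved by $(v,A,B)$, where
\[
A=\{v<l\}\cup\{v\ge l>u\},\qquad B=\{v>u\}.
\]
\end{assumption}

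Let $\eta=\eta^C_A\wedge\eta^C_B$ and $h(x)=\E^x[M_\infty\1_{\{\eta=\infty\}}]$. Since $v$ is finite and Borel, so is $h$.

\begin{assumption}\label{ass:infinity}
For all $x\in\sX$ and $n\ge1$,
\[
\E^x[M_\infty\1_{\{\eta=\infty\}}\mid\sF_{T_n}]=e^{-rT_n}h(X_{T_n})\qquad\text{on }\{T_n<\eta\}.
\]
\end{assumption}

\begin{remark}
Assumption~\ref{ass:common} is \cite[Assumption 3.1]{HLW}. Assumption~\ref{ass:infinity} is implied by \cite[Assumption 3.2]{HLW}, which asks for the same equality at every time in $\sR(N^C)$.
\end{remark}

Assumption~\ref{ass:infinity} enters only through the next lemma, which says that $M_\infty$ is discounted like the other payoffs. The lemma is evident in the usual cases $M_\infty=0$ and $M_\infty=\lim_{t\to\infty}e^{-rt}m(X_t)$. The general case takes a few lines and is in Appendix~\ref{app:proof}.

\begin{lemma}\label{lem:infinity}
There is a measurable functional $F$ of the path of $X$, with $F=e^{-rs}F\circ\theta_s$ for all $s\ge0$, such that for every $x$ we have $M_\infty=F$ $\Prob^x$-a.s.\ on the event $\Gamma$ that $X$ spends finite total time in $A\cup B$.
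\end{lemma}

Next we show that the common game may be played on a clock spliced together from $N^M$ and $N^m$. This uses neither assumption. For a Borel set $D\subseteq\sX$ put
\[
N[D]=\{t\in N^M:X_t\in D\}\cup\{t\in N^m:X_t\notin D\}.
\]

\begin{lemma}\label{lem:clock}
The set $N=N[D]$ is a clock. There is a bijection from $\sR(N^C)$ to $\sR(N)$ which preserves the expected payoff of every pair and maps $\eta^C_E$ to $\eta^N_E$ for every Borel set $E$.
\end{lemma}

\begin{proof}
Let $\Theta$ fix $\omega_0\in\Omega_0$ and exchange the points of $N^M$ and $N^m$ in $\{t:X_t\notin D\}$. Given $\omega_0$, the two exchanged pieces are independent, identically distributed, and independent of the rest. So $\Theta$ preserves $\Prob^x$. It is its own inverse, and its action on $[0,t]$ uses $X$ only on $[0,t]$, so it preserves $\mathbb F$. It leaves $X$ and $M_\infty$ unchanged, and $N^C\circ\Theta=N$. The bijection is $\tau\mapsto\tau\circ\Theta$.
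\end{proof}

For the rest of this subsection $N=N[A]$ and $V_t=e^{-rt}v(X_t)$. By Lemma~\ref{lem:clock},
\begin{equation}\label{eq:saddle}
J^x(\rho,\eta^N_B)\le v(x)\le J^x(\eta^N_A,\rho)\qquad\text{for all }\rho\in\sR(N).
\end{equation}

\begin{proposition}\label{prop:identity}
Let $\tau\in\sR(N^M)$, $\sigma\in\sR(N^m)$ and $\gamma=\tau\wedge\sigma$. Define $\hat\tau,\hat\sigma\in\sR(N)$ by
\[
\hat\tau=\inf\{t\in N:t\ge\gamma,\ X_t\in A\},\qquad
\hat\sigma=\inf\{t\in N:t\ge\gamma,\ X_t\in B\}.
\]
Then, $\Prob^x$-a.s.,
\begin{equation}\label{eq:identity}
\begin{split}
R(\tau,\sigma)=\E^x[R(\hat\tau,\hat\sigma)\mid\sF_\gamma]
&+(L_\gamma-V_\gamma)\1_{\{\tau<\sigma,\ X_\gamma\notin A\}}\\
&+(U_\gamma-V_\gamma)\1_{\{\sigma<\tau,\ X_\gamma\notin B\setminus A\}} .
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Let $H\in\sF_\gamma$ be the union of the two events in \eqref{eq:identity}. Finite ties have probability zero, so outside $H$ there are three cases.
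\begin{itemize}
\item If $\tau<\sigma$ and $X_\gamma\in A$, then $\gamma\in N$ and $\hat\tau=\gamma\le\hat\sigma$. Both pairs pay $L_\gamma$.
\item If $\sigma<\tau$ and $X_\gamma\in B\setminus A$, then $\gamma\in N$ and $\hat\sigma=\gamma<\hat\tau$. Both pairs pay $U_\gamma$.
\item If $\gamma=\infty$, both pairs pay $M_\infty$.
\end{itemize}
As $R(\tau,\sigma)$ is $\sF_\gamma$-measurable, \eqref{eq:identity} holds outside $H$.

On $H$ we must show that the conditional expectation is $V_\gamma$. Here either $\gamma\notin N$ or $X_\gamma\notin A\cup B$, so $(\hat\tau,\hat\sigma)$ is the pair $(\eta^N_A,\eta^N_B)$ started afresh after $\gamma$. By (F1), both pairs a.s.\ end the game in finite time outside $\Gamma$. Lemma~\ref{lem:infinity} therefore lets us replace $M_\infty$ by $F$ in both payoffs, and then $R(\hat\tau,\hat\sigma)=e^{-r\gamma}R(\eta^N_A,\eta^N_B)\circ\theta_\gamma$ on $H$. Since $J^y(\eta^N_A,\eta^N_B)=v(y)$ for all $y$, the strong Markov property gives the claim.
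\end{proof}

\begin{theorem}[{\cite[Theorem 3.14]{HLW}}]\label{thm:main}
Let Assumptions~\ref{ass:common} and \ref{ass:infinity} hold, with $v$ continuous, $l$ lower semicontinuous and $u$ upper semicontinuous. The following are equivalent.
\begin{enumerate}
\item $v\wedge l\le u$.
\item $A\cap B=\emptyset$.
\item $J^x(\eta^M_A,\eta^m_B)=J^x(\eta^C_A,\eta^C_B)$ for all $x\in\sX$.
\end{enumerate}
When they hold, $(v,A,B)$ also solves the independent game.
\end{theorem}

\begin{proof}
Since $A=\{v\wedge u<l\}$, we have $A\cap B=\{u<v\wedge l\}$. Thus 1 and 2 are equivalent. Also $A\cap B$ is open, because $(v\wedge l)-u$ is lower semicontinuous.

Suppose that $A\cap B=\emptyset$. Then $\eta^N_A=\eta^M_A$ and $\eta^N_B=\eta^m_B$. On the right of \eqref{eq:identity}, the second term is nonpositive because $l\le v$ off $A$. The third is nonnegative because $u\ge v$ off $B=B\setminus A$. If $\sigma=\eta^m_B$, the third term vanishes and $\hat\sigma=\eta^N_B$. If $\tau=\eta^M_A$, the second term vanishes and $\hat\tau=\eta^N_A$. Taking expectations in these two cases and using \eqref{eq:saddle}, we get
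\[
J^x(\tau,\eta^m_B)\le J^x(\hat\tau,\eta^N_B)\le v(x),\qquad
J^x(\eta^M_A,\sigma)\ge J^x(\eta^N_A,\hat\sigma)\ge v(x)
\]
for all $\tau\in\sR(N^M)$ and $\sigma\in\sR(N^m)$. So $(v,A,B)$ solves the independent game, and 3 holds.

Now drop the disjointness and take $(\tau,\sigma)=(\eta^M_A,\eta^m_B)$. No point $t<\gamma$ of $N$ has $X_t\in A\cup B$, so $(\hat\tau,\hat\sigma)=(\eta^N_A,\eta^N_B)$. Hence \eqref{eq:identity} gives
\begin{equation}\label{eq:gap}
J^x(\eta^C_A,\eta^C_B)-J^x(\eta^M_A,\eta^m_B)
=\E^x\big[(V_\gamma-U_\gamma)\1_{\{\eta^m_B<\eta^M_A,\ X_\gamma\in A\cap B\}}\big].
\end{equation}
We have $V_\gamma>U_\gamma$ on the event in \eqref{eq:gap}. This event occurs whenever the first point of $N^M\cup N^m$ belongs to $N^m$ and finds $X$ in $A\cap B$, which has probability $\int_0^\infty\lambda e^{-2\lambda t}\,\Prob^x(X_t\in A\cap B)\,dt$. By (F2) this is positive if $A\cap B\ne\emptyset$. So 3 implies 2.
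\end{proof}

\begin{remark}
Continuity and semicontinuity were needed only to show that 3 implies 2. The proof therefore also covers \cite[Proposition 3.11]{HLW}, where they are not assumed.
\end{remark}

\subsection{From the independent to the common constraint}\label{ssec:itoc}

We now start from the other game, in which the \textsc{sup} player's stopping set has a different form.

\begin{assumption}\label{ass:indep}
The independent game is solved by $(v,A,B)$, where $A=\{v<l\}$ and $B=\{v>u\}$.
\end{assumption}

The next result is \cite[Proposition 3.20]{HLW} with its hypothesis on $M_\infty$ removed.

\begin{proposition}\label{prop:itoc}
If Assumption~\ref{ass:indep} holds and $v\wedge l\le u$, then $(v,A,B)$ solves the common game.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:clock}, we may check the two saddle point inequalities on different clocks.

First take $N=N[\sX\setminus B]$, so that $\eta^N_B=\eta^m_B$. Given $\tau\in\sR(N)$, let $\tau'=\tau$ on $\{\tau<\eta^N_B\}$ and $\tau'=\infty$ elsewhere. On that event $X_\tau\notin B$, so $\tau'\in\sR(N^M)$. Against $\eta^N_B$, replacing $\tau$ by $\tau'$ affects only a finite tie, where the payment changes from $L_\tau$ to $U_\tau$. The hypothesis gives $l\le u$ on $B$, so $J^x(\tau,\eta^N_B)\le J^x(\tau',\eta^m_B)\le v(x)$.

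Next take $N=N[A]$, so that $\eta^N_A=\eta^M_A$. Given $\sigma\in\sR(N)$, let $\sigma'=\sigma$ on $\{\sigma<\eta^N_A\}$ and $\sigma'=\infty$ elsewhere. Then $\sigma'\in\sR(N^m)$, and the payment is unchanged because the \textsc{sup} player has priority. So $J^x(\eta^N_A,\sigma)=J^x(\eta^M_A,\sigma')\ge v(x)$.
\end{proof}

\begin{theorem}\label{thm:itoc}
Let Assumption~\ref{ass:indep} hold, and let Assumption~\ref{ass:infinity} hold with $\eta=\eta^M_A\wedge\eta^m_B$ and the corresponding $h$. Let $v$ be continuous, $l$ lower semicontinuous and $u$ upper semicontinuous. The following are equivalent.
\begin{enumerate}
\item $v\wedge l\le u$.
\item The sets $A\cap B$ and $E=\{v\ge l>u\}$ are both empty.
\item $(v,A,B)$ solves the common game.
\end{enumerate}
\end{theorem}

\begin{proof}
Conditions 1 and 2 are equivalent because $\{u<v\wedge l\}=(A\cap B)\cup E$. They imply 3 by Proposition~\ref{prop:itoc}.

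Assume 3. Since $E\subseteq B\setminus A$, we have $R(\eta^C_{A\cup E},\eta^C_B)\ge R(\eta^C_A,\eta^C_B)$, with strict inequality if $X_{T_1}\in E$. Optimality of $\eta^C_A$ forces $\Prob^x(X_{T_1}\in E)=0$. So $X$ a.s.\ spends zero time in $E$, and $A$ and $A\cup E$ a.s.\ have the same hitting times on each clock. Thus $(v,A\cup E,B)$ satisfies Assumption~\ref{ass:common} and condition 3 of Theorem~\ref{thm:main}. The union of the stopping sets is still $A\cup B$, and Appendix~\ref{app:proof} proves Lemma~\ref{lem:infinity} for the present $\eta$ too. The proof of Theorem~\ref{thm:main} therefore applies, and gives 1.
\end{proof}

\begin{remark}\label{rem:correction}
In \cite[Theorem 3.21]{HLW} the third condition is only that
\begin{equation}\label{eq:weak}
J^x(\eta^C_A,\eta^C_B)=J^x(\eta^M_A,\eta^m_B)\qquad\text{for all }x\in\sX .
\end{equation}
This follows from our condition 3. However, Lemma~\ref{lem:clock} with $D=A$ shows that \eqref{eq:weak} holds for any disjoint $A$ and $B$. It does not imply conditions 1 and 2, as we show in Section~\ref{sec:example}.
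\end{remark}

\subsection{Necessity of the condition for equal values}\label{ssec:nec}

The remaining comparison result of \cite{HLW} assumes dynamic programming equations in place of a saddle point. Write $G_qf(x)=\E^x\int_0^\infty e^{-qt}f(X_t)\,dt$. After integrating out the first signal time, \cite[Assumption 3.23]{HLW} reads as follows.

\begin{assumption}\label{ass:dpp}
The common and independent games have finite values $v^C$ and $v^I$, and
\[
v^C=\lambda G_{r+\lambda}\big[l\vee(v^C\wedge u)\big],\qquad
v^I=\lambda G_{r+2\lambda}\big[(l\vee v^I)+(u\wedge v^I)\big].
\]
\end{assumption}

\begin{proposition}[{\cite[Proposition 3.24]{HLW}}]
Let Assumption~\ref{ass:dpp} hold, with $l$ lower semicontinuous and $u$ upper semicontinuous. If $v^C=v^I=v$ and $v$ is continuous, then $v\wedge l\le u$.
\end{proposition}

\begin{proof}
Put $\phi=l\vee(v\wedge u)\ge0$. The resolvent equation $G_{r+\lambda}\phi=G_{r+2\lambda}[\phi+\lambda G_{r+\lambda}\phi]$ turns the first equation into $v=\lambda G_{r+2\lambda}[\phi+v]$. Checking the cases $v\le u$ and $v>u$ gives
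\[
\phi+v=(l\vee v)+(u\wedge v)+\big((v\wedge l)-u\big)^+ .
\]
Subtracting the second equation leaves $G_{r+2\lambda}\big[((v\wedge l)-u)^+\big]=0$. By (F2), the open set $\{u<v\wedge l\}$ is empty.
\end{proof}

\section{A counterexample}\label{sec:example}

We show that \eqref{eq:weak} cannot replace condition 3 in Theorem~\ref{thm:itoc}. The example in \cite[Section 4.2]{HLW} already has the required features, but the following one is quicker to check.

Let $X$ be a Brownian motion, and let $r=\lambda=1$ and $M_\infty=0$. Put
\[
v(x)=2+\cos 2x,\qquad g(x)=v(x)-\tfrac12v''(x)=2+3\cos 2x,\qquad l=v+g^+,\qquad u=v-g^- .
\]
Then $l$ and $u$ are bounded, continuous and nonnegative. The sets $A=\{v<l\}=\{g>0\}$ and $B=\{v>u\}=\{g<0\}$ are disjoint, so \eqref{eq:weak} holds. But $v=l>u$ on the nonempty set $B$, so conditions 1 and 2 fail. Assumption~\ref{ass:infinity} is trivial, and it remains to check Assumption~\ref{ass:indep}.

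Let $\tau\in\sR(N^M)$, $\sigma\in\sR(N^m)$, $\gamma=\tau\wedge\sigma$ and $V_t=e^{-t}v(X_t)$, with $V_\infty=0$. It\^o's formula gives
\[
\E^x[V_\gamma]=v(x)-\E^x\int_0^\gamma(L_t-V_t)\,dt+\E^x\int_0^\gamma(V_t-U_t)\,dt .
\]
For each of the two clocks and any predictable $Z\ge0$, the compensation formula \cite[Chapter II]{Bremaud} states that $\E^x\int_0^\infty Z_t\,dt=\E^x\sum_{t\in N}Z_t$. So the two integrals may be replaced by sums over $N^M\cap(0,\gamma]$ and $N^m\cap(0,\gamma]$ respectively. The terms at $t=\gamma$ contribute $V_\gamma-R(\tau,\sigma)$. Hence
\[
J^x(\tau,\sigma)=v(x)-\E^x\sum_{t\in N^M,\ t<\gamma}(L_t-V_t)+\E^x\sum_{t\in N^m,\ t<\gamma}(V_t-U_t).
\]
Both sums are nonnegative. The first vanishes if $\tau=\eta^M_A$, and the second vanishes if $\sigma=\eta^m_B$. Thus $(v,A,B)$ solves the independent game.

\appendix

\section{The payoff at infinity}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:infinity}]
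The argument applies to both $\eta=\eta^C_A\wedge\eta^C_B$ and $\eta=\eta^M_A\wedge\eta^m_B$. Put $f(t)=e^{-rt}h(X_t)$ and
\[
F=\inf\big\{c\in\mathbb R:\ |\{t:f(t)>c\}|<\infty\big\}\in[-\infty,\infty].
\]
Since $f(t+s)=e^{-rs}f(t)\circ\theta_s$, we have $F=e^{-rs}F\circ\theta_s$. The infimum may be taken over rational $c$. So $F$ is measurable, and (F1) gives $F=\limsup_n f(T_n)$ a.s. By Assumption~\ref{ass:infinity} and L\'evy's upward martingale convergence theorem, $f(T_n)\to M_\infty$ a.s.\ on $\{\eta=\infty\}$. Hence $M_\infty=F$ a.s.\ on $\{\eta=\infty\}$. Both variables are $\sG_\infty$-measurable, and $\Prob^x(\eta=\infty\mid\sG_\infty)>0$ on $\Gamma$ by (F1). So they agree a.s.\ on $\Gamma$.
\end{proof}

\section{Alternative conventions on the filtration}\label{app:filtration}

In \cite[Section 3]{HLW} the filtration is left unspecified, and the common game is treated as the same whichever Poisson process drives it. The following standard randomisation argument (compare Solan, Tsirelson and Vieille \cite{STV}) shows that our concrete choice of $\mathbb F$ is immaterial.

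Let $\mathbb H$ be the usual filtration generated by $\mathbb G$ and the clock or clocks used in a game. Let $\mathbb H'\supseteq\mathbb H$ be non-anticipating, meaning that $\mathcal H'_t$ and $\mathcal H_\infty$ are conditionally independent given $\mathcal H_t$. If $\tau$ is admissible for $\mathbb H'$, then $\Prob^x(\tau\le t\mid\mathcal H_\infty)$ is $\mathcal H_t$-measurable. The conditional law of $\tau$ given $\mathcal H_\infty$ is carried by the player's clock together with $\infty$. Its quantiles $\tau_q$, $0<q<1$, are therefore admissible for $\mathbb H$, and $J^x(\tau,\sigma)=\int_0^1J^x(\tau_q,\sigma)\,dq$ for every $\sigma$ admissible for $\mathbb H$. The same holds with the players exchanged.

It follows that a pair of hitting times is a saddle point for $\mathbb H$ if and only if it is one for $\mathbb H'$. Assumption~\ref{ass:infinity} is also unaffected, because $\mathbb H$-martingales remain martingales for $\mathbb H'$.

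\end{document}
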